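# Divided by Distance: How Many Coalitions Must Compromise in Manhattan Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

In deliberative coalition formation, agents gather around proposals that they prefer to the status quo, and several coalitions may compromise on a new proposal. Two-party compromises always find a most-approved proposal in Euclidean space. Their failure in the hypercube has been attributed to the sparseness of that space.

We determine the exponential growth rate of the required compromise size in continuous spaces with the Manhattan distance, in the worst case over electorates of unrestricted size. The required number of coalitions is $(2.683\ldots)^{d+o(d)}$ in $\mathbb R^d$, and $(3/2^{2/3})^{d+o(d)}$ for lotteries over $d$ binary issues. Both numbers are exponentially larger than their discrete counterparts. They follow from an entropy formula that holds, up to $o(d)$ in the exponent, for every product of $d$ continuous trees whose degrees at the status quo are bounded. The lower bounds apply even if the goal is only to assemble a majority when one exists.

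## 1 Introduction

A community that wants to replace the status quo must first find an alternative with broad support. Elkind, Grossi, Shapiro and Talmon (2024) model this search in a metric space. An agent approves the proposals that are closer to her than the status quo, and agents form coalitions around proposals they approve. In an *$\ell$-compromise*, members of up to $\ell$ coalitions unite behind one proposal, provided that the new coalition is larger than each of the old ones. We call the least $\ell$ for which this process always finds a most-approved proposal the *compromise number* of the space.

Their main theorem is that Euclidean space has compromise number 2 in every dimension. For the hypercube $\{0,1\}^d$, the number is exponential in $d$ (Elkind, Ghosh and Goldberg, 2022). Elkind et al. (2024) explain the contrast between the two spaces by the supply of intermediate proposals, and ask how rich a space must be for deliberation to succeed.

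A direct test of this explanation is to keep the distance of the hypercube and supply the intermediate proposals. Lotteries over binary issues give the solid cube $[0,1]^d$, and real-valued issues give $\mathbb R^d$, both with the Manhattan distance. We show that the additional proposals make the worst case exponentially worse, and we compute the exact growth rates in both continuous spaces.

**Paper contribution.** We consider products of $d$ continuous trees, with distances added across the factors. This class contains $\mathbb R^d$ and all boxes. Theorem 1 shows that, if the degrees at the status quo are bounded, the compromise number is $2^{\mathcal E+o(d)}$ for an explicit max–min of entropies $\mathcal E$. Table 1 lists the main consequences.

| Proposals | Distance | Compromise number | Reference |
|---|---|---|---|
| $\mathbb R^d$ | Euclidean | $2$ | Elkind et al. (2024) |
| $\{0,1\}^d$ | Manhattan | at most $3d\cdot 1.619^d$ | Proposition 2 |
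| $[0,1]^d$ (lotteries) | Manhattan | $(1.889\ldots)^{d+o(d)}$ | Corollary 1 |
| $\{-1,0,1\}^d$ | Manhattan | at most $3d\cdot 2.237^d$ | Proposition 2 |
| $\mathbb R^d$ | Manhattan | $(2.683\ldots)^{d+o(d)}$ | Corollary 1 |

*Table 1. Compromise numbers when the status quo is the origin.*

As in the original definition, the number of agents is unrestricted. Our lower bounds use doubly exponentially many agents, and these agents are content with the status quo on many issues.

**Structure of the paper.** Section 2 reviews related work and Section 3 sets up the model. Section 4 proves the upper bound. Section 5 reduces the lower bound to a combinatorial problem, which Section 6 solves. Section 7 compares continuous and discrete spaces, and Section 8 concludes.

## 2 Related Work

**Deliberation.** Elkind et al. (2024) show that the compromise number of the hypercube lies between $d$ and $2^{d-1}+(d+1)/2$, and that merges suffice on a single tree. From their lower bound we borrow the device of a best proposal that needs a contribution from every coalition. Elkind, Ghosh and Goldberg (2022) raise that bound to $2^{\Omega(d)}$. These results do not cover continuous Manhattan spaces, where a stable structure must withstand infinitely many further proposals. Briman, Shapiro and Talmon (2025) study automated mediators in a variant of the model. Goel and Lee (2016) and Fain et al. (2017) obtain positive results for small groups on median graphs, for the different objective of approximately minimizing total distance.

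**Spatial voting.** The Manhattan, or city-block, distance is a standard alternative to the Euclidean one in spatial models of politics (Rae and Taylor, 1971; Humphreys and Laver, 2010). It describes agents who add up their losses across issues.

**Additive combinatorics.** Lemma 5 adapts the hashing method that Coppersmith and Winograd (1990) developed for matrix multiplication, together with the sphere argument of Behrend (1946). Our entropy expression is an instance of the formula of Strassen (1991) for the asymptotic subrank of tight tensors. The constant $3/2^{2/3}$ is also the capacity of uniquely solvable puzzles (Cohn et al., 2005). Those constructions exclude unwanted solutions of an equation. We need strict linear inequalities, and obtain them by hashing into integer vectors instead of residues.

## 3 Formal Model

Let $(M,\rho)$ be a metric space with a status quo $r$. Every point is a possible proposal. Finitely many agents are located in $M$, and several may share a location. Agent $v$ *approves* $p$ if $\rho(v,p)<\rho(v,r)$. Agents located at $r$ approve nothing and are ignored.

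A *coalition structure* partitions the agents into non-empty coalitions, each supporting a proposal that all its members approve. It is *successful* if the size of some coalition equals the maximum number of approvers of any proposal.

**Definition 1 (Compromise Number).** An *$\ell$-compromise* selects at most $\ell$ coalitions and a proposal $p$ whose approvers in these coalitions outnumber each selected coalition. These approvers then form a new coalition around $p$. A structure with no $\ell$-compromise is *$\ell$-terminal*. The *compromise number* $\ell^*(M)$ is the least $\ell\ge2$ such that, for every electorate, every $\ell$-terminal structure is successful.

Each compromise lexicographically increases the list of coalition sizes, sorted from largest to smallest, so deliberation terminates. Call a set of agents *compatible* if they approve a common proposal. A collection of coalitions admits a compromise exactly when its union contains a compatible set larger than each of them.

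An *$\ell$-deadlock* is an $\ell$-terminal structure in which no coalition is a strict majority, although a strict majority is compatible. If $M$ admits an $\ell$-deadlock, then $\ell^*(M)>\ell$.

### 3.1 Manhattan Spaces

A *continuous tree* is a finite tree with at least one edge, whose edges are segments of positive length. All points of these segments belong to the tree, and leaf edges may be infinite rays. Intervals and the real line are examples.

**Definition 2 (Manhattan Space).** A *Manhattan space* with $d$ *issues* is a product $M=T_1\times\dots\times T_d$ of continuous trees, with distance $\rho(v,p)=\sum_k\rho_k(v_k,p_k)$ and any status quo $r$. The components of $T_k\setminus\{r_k\}$ are the *directions* of issue $k$, and their number is its *degree*.

Let $\Omega$ be the set of all directions. A *pattern* is a subset of $\Omega$ with at most one direction per issue. The pattern of an agent consists of the directions that contain her coordinates. A *weighting* is a function $w:\Omega\to[0,\infty)$ whose support is a pattern.

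For $f:\Omega\to\mathbb R$, write $f(S)=\sum_{\omega\in S}f(\omega)$ and
$$u(S,f)=f(S)-f(\Omega\setminus S).$$
A pattern $S$, or an agent with that pattern, *approves* a weighting $w$ if $u(S,w)>0$.

**Lemma 1.** *In a Manhattan space, a set of agents is compatible if and only if they approve a common weighting.*

*Proof.* Given a proposal $p$, let $w_p$ assign weight $\rho_k(r_k,p_k)$ to the direction containing $p_k$, whenever $p_k\neq r_k$. For an agent $v$, let $c_k$ be the length of the common part of the paths from $r_k$ to $v_k$ and to $p_k$. Then
$$\rho_k(v_k,r_k)-\rho_k(v_k,p_k)=2c_k-\rho_k(r_k,p_k).$$
We have $c_k\le\rho_k(r_k,p_k)$, and $c_k=0$ unless $v_k$ and $p_k$ lie in the same direction. So if $v$ has pattern $S$, then
$$\rho(v,r)-\rho(v,p)\le u(S,w_p).\tag{1}$$
This proves one implication.

Conversely, given $w$, construct $p$ by moving a distance $\delta w(\omega)$ into each direction $\omega$ in its support. For small $\delta>0$, each $p_k$ lies on the path from $r_k$ to every agent's coordinate in that direction. Then (1) holds with equality and $w_p=\delta w$. ∎

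Terminality and success therefore depend only on the agents' patterns. Two facts follow directly from the definition of $u$. Enlarging a pattern preserves its approvals, and disjoint patterns never approve the same weighting.

**Example 1.** Let $r=(0,0)$. In the Euclidean plane, agents at $(1,0)$ and $(0,1)$ both approve $(\frac12,\frac12)$. In the Manhattan plane their patterns are disjoint, so they are incompatible.

### 3.2 The Exponent

Logarithms are to base 2, and $h$ is the binary entropy function. Put $H_q(s)=h(s)+s\log q$. If $M$ has $d_q$ issues of degree $q$, for $q=1,\dots,Q$, define
$$\mathcal E(M)=\max_{s_1,\dots,s_Q\in[0,1/2]}\ \min\Big\{\sum_q d_qH_q(s_q),\ \sum_q d_qH_q(2s_q)\Big\}.$$
The *profile* of a pattern lists, for each $q$, how many issues of degree $q$ it uses. The number of patterns with profile $(t_q)$ is $\prod_q\binom{d_q}{t_q}q^{t_q}$.

## 4 Terminal Coalition Structures

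We label each coalition of a terminal structure by two patterns, one about half the size of the other. Either label identifies the coalition, which accounts for the two terms in $\mathcal E(M)$.

Let $C_1,\dots,C_m$ be a 2-terminal structure in a Manhattan space, in non-increasing order of size. Among the weightings approved by all of $C_j$, choose $w_j$ with inclusion-minimal support $P_j$. A *trace* of $C_j$ is a set $S\cap P_j$, where $S$ is the pattern of a member of $C_j$.

**Lemma 2.**

1. *The supports $P_1,\dots,P_m$ are distinct.*
2. *No two coalitions have a common trace.*
3. *For every $c:P_j\to[0,\infty)$, some trace $U$ of $C_j$ satisfies $c(U)\le\frac12c(P_j)+\frac12\max c$.*

*Proof.* Let $i<j$. No member of $C_j$ approves $w_i$, since otherwise $C_i$ and $C_j$ admit a compromise.

(1) Suppose that $P_i=P_j$. Let $t>0$ be the largest number with $w_j-tw_i\ge0$. This weighting has strictly smaller support than $w_j$. Yet every pattern $S$ in $C_j$ satisfies
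$$u(S,w_j-tw_i)\ge u(S,w_j)>0,$$
contradicting minimality.

(2) Every trace of $C_i$ approves $w_i$. If it were also a trace of $C_j$, it would be contained in the pattern of a member of $C_j$, who would then approve $w_i$.

(3) Pick $\omega\in P_j$. By minimality, some member of $C_j$ does not approve the restriction of $c$ to $P_j\setminus\{\omega\}$. Her trace $U$ satisfies $c(U\setminus\{\omega\})\le\frac12(c(P_j)-c(\omega))$, which gives the claim. ∎

**Proposition 1.** *If a Manhattan space $M$ has $d$ issues, all of degree at most $Q$, then*
$$\ell^*(M)\le(d+1)^Q\sqrt{2Qd}\;2^{\mathcal E(M)}.$$

*Proof.* An unsuccessful structure admits a compromise among all its coalitions. So it suffices to prove this bound for the number $m$ of coalitions in a 2-terminal structure.

Fix a profile $(t_q)$ and let $I$ be the set of $j$ for which $P_j$ has this profile. Put $s_q=t_q/(2d_q)$, with $s_q=0$ if $d_q=0$. By Lemma 2(1) and the entropy bound on binomial coefficients,
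$$|I|\le2^{\sum_qd_qH_q(2s_q)}.$$

Let $\mu$ be the following distribution on patterns. Independently, each issue of degree $q$ contributes a uniformly random direction with probability $s_q$, and nothing otherwise. For a direction $\omega$ on an issue of degree $q$ with $t_q\ge1$, put
$$c(\omega)=\log\frac{q(1-s_q)}{s_q}\in[0,\log(2Qd)].$$
For $j\in I$, let $U_j$ be the trace given by Lemma 2(3). Then
$$-\log\mu(U_j)=\sum_qd_q\log\frac1{1-s_q}+c(U_j)\le\sum_qd_qH_q(s_q)+\tfrac12\log(2Qd).$$
The sets $U_j$ are distinct by Lemma 2(2), so their probabilities sum to at most 1. Hence
$$|I|\le\sqrt{2Qd}\;2^{\sum_qd_qH_q(s_q)}.$$
Together the two bounds give $|I|\le\sqrt{2Qd}\,2^{\mathcal E(M)}$. There are at most $(d+1)^Q$ profiles. ∎

## 5 Deadlocks

We first turn a sequence of groups, none of which can recruit from a later one, into a deadlock.

**Lemma 3.** *Let $y,y'$ be directions of two different issues of a Manhattan space $M$. Let $\mathcal F_1,\dots,\mathcal F_m$, with $m\ge2$, be non-empty families of patterns that avoid these two issues. Suppose that:*

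1. *the patterns in each $\mathcal F_j$ approve a common weighting;*
2. *for $i<j$ and $S\in\mathcal F_j$, no weighting approved by all of $\mathcal F_i$ is approved by $S\cup\{y\}$.*

*Then $M$ admits an $m$-deadlock.*

*Proof.* Define $C_m,\dots,C_1$ in this order. Coalition $C_j$ contains $n_j=1+\sum_{i>j}|C_i|$ agents of each pattern in $\mathcal F_j$. It also contains one *envoy*, whose pattern is $S\cup\{y\}$ for some $S\in\mathcal F_j$. By (1), $C_j$ is compatible.

Let $R=\sum_{j\ge1}|C_j|$. Add a coalition $C_0$ with $R-m+1$ agents of pattern $\{y,y'\}$ and $m-1$ agents of pattern $\{y'\}$. All of them approve the unit weighting on $y'$.

There are $2R$ agents, and no coalition has more than $R$ members. The unit weighting on $y$ is approved by $R+1$ agents. It remains to show that the structure is $m$-terminal. Consider a compromise, and let $C$ be its new coalition.

Suppose that $C_0$ is not selected, and let $j$ be the least selected index. Since $|C|>|C_j|$, the set $C$ contains a member of a later coalition. By (2), a weighting approved by $C$ is rejected by some pattern in $\mathcal F_j$. Thus
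$$|C|\le|C_j|-n_j+\sum_{i>j}|C_i|<|C_j|,$$
a contradiction.

So $C_0$ is selected and $|C|>R$. Then $C$ has members both inside and outside $C_0$. The pattern $\{y'\}$ is disjoint from all patterns outside $C_0$, so it does not occur in $C$. Hence $\{y,y'\}$ occurs in $C$, and this excludes every agent outside $C_0$ except the envoys. To have more than $R$ members, $C$ must contain all $m$ envoys. The compromise therefore involves $m+1$ coalitions. ∎

Condition (2) concerns every weighting that a group could adopt. The next definition involves just one weighting per group.

**Definition 3 (Separated System).** Triples $(A_j,B_j,w_j)$, $j=1,\dots,m$, form a *$\Delta$-separated system* if each $w_j$ is an integer weighting whose support $P_j$ is the disjoint union of $A_j$ and $B_j$, and
$$u(A_j,w_j)=u(B_j,w_j)=0,\qquad u(A_j,w_i)\le-\Delta,\quad u(B_j,w_i)\le-\Delta\quad(i\ne j).$$

To pass from a separated system to Lemma 3, we add patterns close to $A_j$ and $B_j$. These force every weighting they jointly approve to be nearly proportional to $w_j$.

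**Lemma 4.** *Let $M$ be a Manhattan space with $d$ issues, let $K$ be a positive integer, and put $\tau=\lceil\sqrt d\rceil$ and $\Delta=(4K+7)\tau$. Suppose that $M$ has a $\Delta$-separated system of size $m\ge2$, with all weights at most $K$, that leaves at least $2K\tau+3$ issues unused. Then $M$ admits an $m$-deadlock.*

*Proof.* On distinct unused issues, choose directions $y,y'$ and a set $Z$ of $2K\tau+1$ further directions.

Call $U\subseteq P_j$ *$j$-admissible* if it differs from $A_j$ or from $B_j$ in at most $\tau$ elements. For such $U$, the number $u(U,w_j)$ is even and has absolute value at most $2K\tau$. Let $\mathcal F_j$ consist of all patterns $U\cup Z'$ such that $U$ is $j$-admissible, $Z'\subseteq Z$, and
$$2|Z'|-|Z|=1-u(U,w_j).\tag{2}$$
Such sets $Z'$ exist for every admissible $U$. Every $S\in\mathcal F_j$ satisfies $u(S,w_j+\mathbf 1_Z)=1$, which gives condition (1) of Lemma 3.

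For condition (2), let $w$ be approved by all of $\mathcal F_i$. Put $\lambda=w(Z)/|Z|$ and define $f$ by
$$w=\lambda w_i+w|_Z+f.$$
Outside $P_i$, the function $f$ is non-negative. Put $\eta=f(\Omega\setminus P_i)\ge0$.

Fix an $i$-admissible $U$ and average the inequality $u(U\cup Z',w)>0$ over all $Z'$ of the size prescribed by (2). The term $w|_Z$ contributes $\lambda(1-u(U,w_i))$ on average. We obtain
$$f(U)-f(P_i\setminus U)-\eta+\lambda>0.$$
The set $P_i\setminus U$ is also $i$-admissible, so
$$|2f(U)-f(P_i)|<\lambda-\eta.$$
Consequently $\lambda>\eta\ge0$, and $|f(U)-f(U')|<\lambda$ for any two $i$-admissible sets.

Split each of $A_i$ and $B_i$ according to whether $f\ge0$, and cut the four parts into pieces of size at most $\tau$. This needs at most $d/\tau+4\le\tau+4$ pieces. For each piece $Y$,
$$\sum_{\omega\in Y}|f(\omega)|=|f(A_i\triangle Y)-f(A_i)|<\lambda.$$
Summing over the pieces and adding $\eta$ gives $\|f\|_1<(\tau+5)\lambda$.

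Now let $S=U\cup Z'\in\mathcal F_j$ with $j\ne i$. Separation gives $u(U,w_i)\le-\Delta+2K\tau$. Therefore
$$
\begin{aligned}
u(S\cup\{y\},w)&\le\lambda u(U,w_i)+w(Z)+\|f\|_1\\
&<\lambda\,(-\Delta+4K\tau+\tau+6)\le0.
\end{aligned}
$$
So condition (2) holds and Lemma 3 applies. ∎

## 6 Large Separated Systems

We now construct separated systems whose size matches the count in Section 4.

**Lemma 5.** *Consider at most $b$ issues, of which $b_q$ have degree $q$, for $q=1,\dots,Q$. Let $0\le a_q\le b_q/2$ be integers, not all zero. Let $\mathcal A$ and $\mathcal P$ be the sets of patterns on these issues with profiles $(a_q)$ and $(2a_q)$, respectively. Then these issues carry a 1-separated system of size at least*
$$\min\{|\mathcal A|,|\mathcal P|\}\cdot2^{-O(\sqrt b\log b)},$$
*where the implicit constant depends only on $Q$.*

*Proof.* Let $\mathcal S$ be the set of ordered pairs $(A,B)\in\mathcal A^2$ that use disjoint sets of issues, so that $A\cup B\in\mathcal P$. Put
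$$D=|\mathcal S|/\min\{|\mathcal A|,|\mathcal P|\}.$$
A *rival* of $(A,B)$ is a pattern $S\in\mathcal A\setminus\{A,B\}$ such that $S\subseteq A\cup B$, or $(A,S)\in\mathcal S$, or $(B,S)\in\mathcal S$. By symmetry, there are at most $|\mathcal S|/|\mathcal P|$ rivals of the first kind, and at most $|\mathcal S|/|\mathcal A|$ of each other kind. So a pair has at most $3D$ rivals.

*Hashing.* Let $\kappa=\lceil\sqrt b\rceil$ and $J=\lceil b(6D)^{1/\kappa}\rceil$. Assign to each direction $\omega$ an independent uniform vector $L(\omega)\in\{1,\dots,J\}^\kappa$, and put $L(S)=\sum_{\omega\in S}L(\omega)$. Call $(A,B)\in\mathcal S$ *good* if $L(A)=L(B)$ and no rival has this value.

The vectors $L(A)$ and $L(B)$ are independent and identically distributed, with at most $(bJ)^\kappa$ possible values. Hence they coincide with probability at least $(bJ)^{-\kappa}$.

For a rival $S$, the vectors $\mathbf 1_A-\mathbf 1_B$ and $\mathbf 1_A-\mathbf 1_S$ are linearly independent, because no three vertices of a cube are collinear. Choose two directions on which they have a non-zero $2\times2$ minor, and condition on the values of $L$ at all other directions. The equations $L(A)=L(B)=L(S)$ then have at most one solution, so they hold with probability at most $J^{-2\kappa}$.

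Since $J^\kappa\ge6Db^\kappa$ and $J\le 2b(6D)^{1/\kappa}$, each pair is good with probability at least
$$(bJ)^{-\kappa}-3DJ^{-2\kappa}\ge\tfrac12(bJ)^{-\kappa}\ge\frac1{12D(2b^2)^\kappa}.$$
Fix $L$ with at least $\min\{|\mathcal A|,|\mathcal P|\}/(12(2b^2)^\kappa)$ good pairs. Keep just one ordering of each, losing a factor of at most 2.

*Passing to a sphere.* We have $D\le|\mathcal S|\le(2Q+1)^b$, so $J=2^{O(\sqrt b)}$. The integer $\|L(A)\|_2^2$ therefore takes at most $\kappa(bJ)^2=2^{O(\sqrt b)}$ values. Retain the pairs $(A_i,B_i)$ with its most frequent value $\Lambda$. Their number is as large as claimed.

*Choosing the weightings.* Put $P_i=A_i\cup B_i$ and
$$w_i(\omega)=\langle L(\omega),L(A_i)\rangle\quad\text{for }\omega\in P_i,$$
with $w_i=0$ elsewhere. The weights on $P_i$ are positive integers, and $w_i(A_i)=w_i(B_i)=\Lambda$. Thus $u(A_i,w_i)=u(B_i,w_i)=0$.

Let $S\in\{A_j,B_j\}$ with $j\ne i$. By positivity of $L$ and the Cauchy–Schwarz inequality,
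$$w_i(S)=\langle L(S\cap P_i),L(A_i)\rangle\le\langle L(S),L(A_i)\rangle\le\Lambda.$$
Suppose that equality holds throughout. Then $S\subseteq P_i$ and $L(S)=L(A_i)$. Since pair $i$ is good, $S$ is not its rival, so $S\in\{A_i,B_i\}$. The other member $S'$ of pair $j$ satisfies $(S,S')\in\mathcal S$ and $L(S')=L(A_i)$. It cannot be a rival either, so $S'\in\{A_i,B_i\}$. The two pairs then coincide, a contradiction.

Hence $w_i(S)\le\Lambda-1$, and $u(S,w_i)=2w_i(S)-2\Lambda\le-1$. ∎

We can now prove the main result.

**Theorem 1.** *For every $Q$ and $\varepsilon>0$ there is a $d_0$ with the following property. If $M$ is a Manhattan space with $d\ge d_0$ issues, all of degree at most $Q$, then*
$$2^{\mathcal E(M)-\varepsilon d}\le\ell^*(M)\le(d+1)^Q\sqrt{2Qd}\;2^{\mathcal E(M)}.$$
*Moreover, $M$ admits an $\ell$-deadlock for every integer $\ell$ with $2\le\ell\le2^{\mathcal E(M)-\varepsilon d}$.*

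*Proof.* The upper bound is Proposition 1, and the lower bound follows from the last assertion. Suppose that this assertion fails along a sequence of spaces with $d\to\infty$. Pass to a subsequence on which $d_q/d\to\alpha_q$ and the maximizers in $\mathcal E(M)$ satisfy $s_q\to\sigma_q$. Then
$$\mathcal E(M)/d\to\beta:=\min\Big\{\sum_q\alpha_qH_q(\sigma_q),\ \sum_q\alpha_qH_q(2\sigma_q)\Big\}.$$
The range of $\ell$ is non-empty for these spaces, so $\beta\ge\varepsilon$.

Apply Lemma 5 with $b_q=\lfloor\alpha_qb\rfloor$ and $a_q=\lfloor\sigma_qb_q\rfloor$. By Stirling's formula, $\min\{|\mathcal A|,|\mathcal P|\}=2^{\beta b+o(b)}$. We can therefore fix $b$ so that this block of issues carries a 1-separated system of size $N\ge2^{(\beta-\varepsilon/2)b}$. Let $K$ be its largest weight. The numbers $b$, $N$ and $K$ do not depend on $d$.

Put $\tau=\lceil\sqrt d\rceil$ and $\Delta=(4K+7)\tau$. Set aside $2K\tau+3$ issues of $M$. The remaining issues contain $t\ge d/b-o(d)$ disjoint copies of the block.

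Greedily choose a set of words in $\{1,\dots,N\}^t$, any two of which differ in at least $\Delta$ positions. Each choice excludes at most $(tN)^\Delta$ words, so we obtain $m\ge N^t/(tN)^\Delta$ words.

A word selects one triple in each block. Combine these triples by taking the union of the sets $A$, the union of the sets $B$, and the sum of the weightings. The function $u$ is additive across blocks. When a set of one word is evaluated against the weighting of another, blocks where the words agree contribute 0, and all other blocks contribute at most $-1$. The combined triples thus form a $\Delta$-separated system with weights at most $K$.

Since $\Delta=O(\sqrt d)$, for large $d$ we have
$$\log m\ge(\beta-\varepsilon/2)d-o(d)>\mathcal E(M)-\varepsilon d.$$
Lemma 4 gives an $m$-deadlock. This is an $\ell$-deadlock for every $2\le\ell\le m$, a contradiction. ∎

For lotteries over $\{0,1\}^d$, agents are located at vertices and the status quo is the origin. An agent approves a lottery if its expected Hamming distance from her is less than her distance to the status quo.

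**Corollary 1.** *As $d\to\infty$, the compromise number is $\gamma^{d+o(d)}$ in each of the following cases.*

1. *For $\mathbb R^d$ with the Manhattan distance, $\gamma=2^{\sigma+h(\sigma)}=2.683\ldots$, where $\sigma\approx0.436$ is the root of $h(\sigma)=\sigma+h(2\sigma)$ in $(\frac13,\frac12)$.*
2. *For $[0,1]^d$ with the Manhattan distance and $r=0$, and for lotteries over $\{0,1\}^d$, $\gamma=3/2^{2/3}=1.889\ldots$*
3. *For Manhattan spaces whose issues all have the same fixed degree $q\ge4$, $\gamma=2\sqrt q$.*

*Proof.* If all degrees equal $q$, then $\mathcal E(M)=d\max_s\min\{H_q(s),H_q(2s)\}$. On $[0,\frac12]$, the function $H_q(s)$ increases. The function $H_q(2s)$ reaches the maximum value of $H_q$ at $s=q/(2q+2)$ and then decreases.

For $q=1$ and $q=2$, the optimum is therefore at the crossing point on the decreasing branch, which is $\frac13$ and $\sigma$, respectively. For $q\ge4$ we have $H_q(1)\ge H_q(\frac12)$, so the optimum is at $s=\frac12$.

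A lottery with marginals $p\in[0,1]^d$ has expected Hamming distance $\|v-p\|_1$ from a vertex $v$. Every pattern of $[0,1]^d$ is the pattern of a vertex. By Lemma 1, the two settings in (2) have the same compromise number. ∎

## 7 Do Richer Spaces Help?

To compare Corollary 1 with discrete spaces, we need an upper bound for the latter. The proof uses the disjoint-events argument behind the set-pair inequality of Tuza (1987).

**Proposition 2.** *With the Manhattan distance and $r=0$,*
$$\ell^*(\{0,1\}^d)\le3d\Big(\frac{1+\sqrt5}2\Big)^d\qquad\text{and}\qquad\ell^*(\{-1,0,1\}^d)\le3d\cdot5^{d/2}.$$

*Proof.* Identify points with patterns, with $q=1$ or $q=2$ directions per issue. An agent $S$ approves a proposal $P$ exactly when $|S\cap P|>|P|/2$. As before, it suffices to count the coalitions in a 2-terminal structure.

Order them by non-increasing size, and let $P_j$ be the proposal of $C_j$. Choose $U_j\subseteq P_j$ of size $\lfloor|P_j|/2\rfloor+1$ inside the pattern of a member of $C_j$. If $i<j$ and $|P_i|=|P_j|$, then $U_j\not\subseteq P_i$, because that member does not approve $P_i$.

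Put $x=(\sqrt5-1)/2$ and $\theta=1+qx$. Draw a pattern $X$ by letting each issue independently contribute nothing with probability $1/\theta$, and each of its directions with probability $x/\theta$. Since $1+x=1/x$,
$$\Pr[U_j\subseteq X\subseteq P_j]=x^{2|U_j|-|P_j|}\theta^{-d}\ge x^2\theta^{-d}>\tfrac13\theta^{-d}.$$
These events are disjoint for proposals of equal size. There are $d$ possible sizes, so there are at most $3d\theta^d$ coalitions. ∎

Thus, with the possible locations of agents held fixed, allowing lotteries over binary issues raises the compromise number by an exponential factor. The same happens when agents in $\{-1,0,1\}^d$ may make arbitrary real proposals.

**Remark 1.** The effect does not require infinite precision. For $\mathbb R^d$ and $[0,1]^d$ with $r=0$, the bound $K$ in the proof of Theorem 1 depends only on $\varepsilon$. Give the agents coordinates in $\{-1,0,1\}$. Equality then holds in (1) for the proposals with weights $(w_j+\mathbf 1_Z)/K$. Deleting proposals creates no compromises, so the deadlocks persist for every set of proposals that contains the grid of spacing $1/K$.

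**Remark 2.** Agents who are content on some issues are essential to the lower bound in $\mathbb R^d$. If $r=0$ and no agent has a zero coordinate, then $u(S,w_p)=\langle\operatorname{sign}v,p\rangle$ for an agent $v$ with pattern $S$. The compatible sets are then those of Euclidean agents at the points $\operatorname{sign}v$. In this case two-party compromises succeed, by the theorem of Elkind et al. (2024).

## 8 Conclusions and Future Work

We have determined the compromise number, up to a subexponential factor, for all products of continuous trees with bounded degrees at the status quo. The set $\mathbb R^d$ needs two-party compromises under the Euclidean distance and $(2.683\ldots)^{d+o(d)}$-party compromises under the Manhattan distance. Richness of the proposal space therefore does not by itself ensure that small compromises succeed, and adding proposals can increase the required size exponentially.

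Several questions remain. We do not know the order of the $o(d)$ term, or the growth rate for lotteries over issues that are not tree-like. Our deadlocks also use very large electorates and miss a majority by a single vote. It would be useful to know what small compromises guarantee in Manhattan spaces when the electorate has moderate size, or when approximate success is enough.
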